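# A threshold for the shift in the spectral gradient projection method for Lipschitz monotone equations

Claude

*Autonomous unpublished manuscript*

**Abstract**

The spectral gradient projection method of Zhang and Zhou adds a shift $r>0$ to the curvature estimate in the Barzilai–Borwein steplength. We determine how the worst case of this method depends on $r$, over solvable monotone $L$-Lipschitz equations with $L\geqslant 2$, as the number $N$ of iterations tends to infinity. The measure is the smallest squared residual divided by the squared initial distance to the solutions. For $r>L$, its worst value is asymptotic to $r^2/(\mathrm eN)$. For $r\leqslant L$, it is $L^3(L-r+\sigma)/(\sigma^2N)$ up to factors depending only on the backtracking ratio, where $\sigma\in(0,1)$ is the line search constant. At $r=L$ it jumps by a factor of at least $1/\sigma$. The proof also gives the exact asymptotic worst-case residual of the unconstrained extragradient method for every constant stepsize below $1/L$.

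*MSC:* 65H10; 47H05; 90C60

*Keywords:* Spectral gradient method; Projection method; Proximal point method; Worst-case complexity

## 1. Introduction

We study the iterative solution of
$$F(x)=0, \tag{1.1}$$
where $F:R^n\to R^n$ has a nonempty set $S$ of zeros and satisfies
$$\langle F(x)-F(y),x-y\rangle\geqslant0,\qquad \|F(x)-F(y)\|\leqslant L\|x-y\|\qquad\forall x,y\in R^n. \tag{1.2}$$

Zhang and Zhou [15] joined the steplength of Barzilai and Borwein [1] to the hyperplane projection of Solodov and Svaiter [12], and proved that the resulting matrix-free method converges globally. Many variants have followed; see [4,7,11]. To keep the steplength finite, they added a shift $r>0$ to the curvature estimate. In their experiments the iteration count fell as $r$ was reduced, and they gave a heuristic explanation. This leaves a natural question: how far can $r$ be reduced before the guarantee of the method stops improving, and what happens then?

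Several sharp or nearly sharp rates are known for related methods. Let $R=\operatorname{dist}(x_0,S)$. Gu and Yang [6] found the exact worst-case squared residual of the proximal point method with stepsize $\tau$, which is asymptotic to $R^2/(\mathrm e\tau^2N)$. For the extragradient method [8], Gorbunov, Loizou and Gidel [5] proved the last-iterate bound
$$\|F(x_N)\|^2\leqslant\frac{R^2}{\tau^2(1-\tau^2L^2)(N+1)},\qquad \tau\leqslant\frac1{\sqrt2L}; \tag{1.3}$$
see also [2]. Its order in $N$ is tight [3]. For the projection method with a constant trial step $\tau<1/L$, Yoon et al. [13] give a best-iterate bound of the same form with constant $(1+\tau L)/(\tau^2(1-\tau L))$. These results do not treat the spectral steplength or the line search of [15], and we know of no lower bounds that capture the role of $r$.

Fix $L$, the backtracking ratio $\beta\in(0,1)$ and the line search constant $\sigma\in(0,1)$. For the iterates of [15], put
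$$E_N(r)=\sup\ \min_{0\leqslant k\leqslant N}\frac{\|F(x_k)\|^2}{R^2},$$
where the supremum is over all $n$, all $F$ as above and all $x_0\notin S$. We prove that, for $L\geqslant2$ and $N\to\infty$,
$$NE_N(r)\to\frac{r^2}{\mathrm e}\quad\text{if } r>L,\qquad\qquad NE_N(r)\asymp\frac{L^3(L-r+\sigma)}{\sigma^2}\quad\text{if } 0<r\leqslant L.$$
Here $\asymp$ hides factors that depend only on $\beta$. Thus reducing $r$ improves the worst case as long as $r>L$. At $r=L$ the constant jumps upward, and for small $r$ it has order $L^4/\sigma^2$.

The reason for the first formula is that a shift $r>L$ acts as a proximal parameter. We show that the iterates stay close, for all time, to an exact proximal point sequence with stepsize $1/r$. Comparing a single extragradient step with a proximal step is standard [10], and whole trajectories of anchored methods were compared by Yoon and Ryu [14]. Our comparison needs no anchor. Applied to the extragradient method, it replaces the constant in (1.3) asymptotically by the exact value $1/(\mathrm e\tau^2)$, for every $\tau<1/L$. This value approaches $L^2/\mathrm e$, whereas the best constant in (1.3) is $4L^2$.

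Section 2 recalls the algorithm. Section 3 proves the upper bounds. Section 4 gives problems in at most five variables that attain them, exactly in the limit for $r>L$ and in order for $r\leqslant L$.

## 2. Algorithm

We write the method of [15] in terms of the total trial step $t_k$, which is $\alpha_k\theta_k$ in the notation used there.

**Algorithm 1.** *Step* 0: Take $x_0\in R^n$, $\beta,\sigma\in(0,1)$ and $r>0$. Put $\theta_0=1$ and $k=0$.

*Step* 1: Let $q_k=F(x_k)$. If $q_k=0$, stop.

*Step* 2: Let $t_k$ be the first of the numbers $t=\theta_k,\beta\theta_k,\beta^2\theta_k,\dots$ for which
$$\langle F(x_k-tq_k),q_k\rangle\geqslant\sigma t\|q_k\|^2. \tag{2.1}$$
Put $z_k=x_k-t_kq_k$ and $p_k=F(z_k)$.

*Step* 3: Put
$$\lambda_k=t_k\frac{\langle p_k,q_k\rangle}{\|p_k\|^2},\qquad s_k=-\lambda_kp_k,\qquad x_{k+1}=x_k+s_k, \tag{2.2}$$
$$\chi_k=\frac{\langle F(x_{k+1})-F(x_k),s_k\rangle}{\|s_k\|^2},\qquad\theta_{k+1}=\frac1{r+\chi_k}. \tag{2.3}$$
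Increase $k$ by one and return to Step 1.

If the algorithm stops, we continue the sequence as a constant.

**Remarks.** (i) By monotonicity, the left side of (2.1) is nonincreasing in $t$.

(ii) By (1.2), $0\leqslant\chi_k\leqslant L$, and (2.1) holds whenever $t\leqslant1/(L+\sigma)$. Hence
$$t_*:=\min\Big\{\frac1{L+r},\frac\beta{L+\sigma}\Big\}\leqslant t_k\leqslant\theta_k\leqslant\frac1r\qquad(k\geqslant1). \tag{2.4}$$

(iii) The number $\lambda_k$ minimizes $\|t_kq_k-\lambda p_k\|$ over $\lambda$. Comparison with $\lambda=t_k$ gives
$$\|x_{k+1}-z_k\|\leqslant t_k\|p_k-q_k\|. \tag{2.5}$$

## 3. Convergence property

Throughout this section, $F$ satisfies (1.2) with any $L>0$, and $S\neq\emptyset$. We use two known results.

**Lemma 3.1** (*[12], [15, Theorem 3.2]*). *For every $\bar x\in S$, Algorithm 1 satisfies $\|x_{k+1}-\bar x\|^2\leqslant\|x_k-\bar x\|^2-\|s_k\|^2$. In particular, $\sum_k\|s_k\|^2\leqslant R^2$ and $\operatorname{dist}(x_k,S)\leqslant R$.*

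Since $F$ is maximal monotone, the proximal point iteration
$$u_{k+1}=u_k-\tau F(u_{k+1}) \tag{3.1}$$
is well defined for every $\tau>0$ [9].

**Lemma 3.2** (*Gu and Yang* [6]). *For the iteration (3.1) and every $j\geqslant1$,*
$$\|u_{j+1}-u_j\|^2\leqslant\frac{\operatorname{dist}(u_0,S)^2}{(j+1)(1+1/j)^j}\leqslant\frac{\operatorname{dist}(u_0,S)^2}{\mathrm ej}.$$

The upper bound for small shifts follows directly from Lemma 3.1.

**Theorem 3.3.** *If $r\leqslant L$ and $\sigma\leqslant L$, then for every $N\geqslant1$,*
$$\min_{0\leqslant k\leqslant N}\|F(x_k)\|^2\leqslant\frac{16}{\beta^3}\,\frac{L^3(L-r+\sigma)}{\sigma^2}\,\frac{R^2}N.$$

**Proof.** We may assume that $q_0,\dots,q_N$ are nonzero. Let $1\leqslant k\leqslant N$. By (2.4), $t_k\geqslant\beta/(2L)$ and $t_kr\leqslant1$. Squaring $\|p_k-q_k\|\leqslant t_kL\|q_k\|$ therefore gives
$$\|p_k\|^2\leqslant2\langle p_k,q_k\rangle+t_k^2(L^2-r^2)\|q_k\|^2.$$
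Together with (2.1) and (2.2), this yields
$$\frac{\|q_k\|^2}{\|s_k\|^2}=\frac{\|q_k\|^2\|p_k\|^2}{t_k^2\langle p_k,q_k\rangle^2}\leqslant\frac2{\sigma t_k^3}+\frac{L^2-r^2}{\sigma^2t_k^2}\leqslant\frac{16L^3(L-r+\sigma)}{\beta^3\sigma^2}.$$
Multiply by $\|s_k\|^2$, sum over $k$ and use Lemma 3.1. □

We turn to large shifts. From here through Theorem 3.7 we assume
$$r>\max\{L,\sigma\},\qquad\text{and put}\quad\tau=1/r,\quad\nu=\tau L<1. \tag{3.2}$$
The letter $C$ denotes positive constants depending only on $L,r,\beta,\sigma$.

For $k\geqslant1$ we have $\|q_{k+1}-q_k\|\leqslant L\|s_k\|\leqslant\nu\|q_k\|$. So the algorithm never stops unless $x_0$ or $x_1$ is a solution. In that case the statements below are trivial, and we exclude it. From $\|p_k-q_k\|\leqslant\nu\|q_k\|$ we get $\|p_k\|^2\leqslant2\langle p_k,q_k\rangle$ and
$$(1-\nu)\|q_k\|\leqslant\|p_k\|\leqslant2\|q_k\|,\qquad \frac{t_*}2\leqslant\lambda_k\leqslant\frac\tau{1-\nu}\qquad(k\geqslant1). \tag{3.3}$$

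The next lemma adapts the argument used for the extragradient method in [2,5].

**Lemma 3.4.** *Under (3.2), for $k\geqslant1$ we have $\|q_{k+1}-p_k\|\leqslant\nu\|p_k-q_k\|$ and*
$$\|q_k\|^2-\|q_{k+1}\|^2\geqslant(1-\nu^2)\|p_k-q_k\|^2+2\chi_k\lambda_k\|p_k\|^2. \tag{3.4}$$
*Consequently, for $K\geqslant1$,*
$$\sum_{k\geqslant K}\|p_k-q_k\|^2\leqslant C\|q_K\|^2,\qquad\|q_K\|^2\leqslant\frac{CR^2}K. \tag{3.5}$$

**Proof.** The first inequality follows from (1.2) and (2.5). Insert it in the identity
$$\|q_k\|^2-\|q_{k+1}\|^2=\|p_k-q_k\|^2-\|q_{k+1}-p_k\|^2+2\langle p_k,q_k-q_{k+1}\rangle.$$
The last inner product equals $\chi_k\lambda_k\|p_k\|^2$, so (3.4) holds. Summation gives the first part of (3.5). By (3.3) and (3.4), $\|q_K\|\leqslant\|q_k\|\leqslant C\|s_k\|$ for $1\leqslant k\leqslant K$. Lemma 3.1 now gives the second part. □

The key step is that the steplength errors $(\lambda_k-\tau)p_k$ are absolutely summable. To prove it, we apply monotonicity between $z_k$ and an iterate several steps ahead.

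**Lemma 3.5.** *Under (3.2), for every $K\geqslant1$,*
$$\sum_{k\geqslant K}|\lambda_k-\tau|\,\|p_k\|\leqslant C\|q_K\|.$$

**Proof.** Let $m=\lceil4\tau/t_*\rceil$, fix $k\geqslant2$, and put $W=\|q_k\|^2-\|q_{k+m}\|^2$. By Lemma 3.4, all of the vectors $p_k,\dots,p_{k+m-1}$ and $q_{k+m}$ lie within $C\sqrt W$ of $q_k$. Hence, by (3.3),
$$x_{k+m}=x_k-\Gamma q_k+\xi,\qquad\Gamma=\sum_{j=k}^{k+m-1}\lambda_j\geqslant2\tau,\qquad\|\xi\|\leqslant C\sqrt W. \tag{3.6}$$
We estimate $\lambda_k-t_k$, $t_k-\theta_k$ and $\theta_k-\tau$ in turn.

Since $z_k-x_{k+m}=(\Gamma-t_k)q_k-\xi$, monotonicity gives
$$(\Gamma-t_k)\langle q_{k+m}-p_k,q_k\rangle\leqslant\langle q_{k+m}-p_k,\xi\rangle\leqslant CW.$$
Here $\Gamma-t_k\geqslant\tau$. Also,
$$2\langle q_k-q_{k+m},q_k\rangle=W+\|q_k-q_{k+m}\|^2\leqslant CW.$$
It follows that $0\leqslant\langle q_k-p_k,q_k\rangle\leqslant CW$, where the lower bound is Remark (i). Therefore
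$$|\lambda_k-t_k|\,\|p_k\|^2=t_k\big|\langle q_k-p_k,q_k\rangle-\|q_k-p_k\|^2\big|\leqslant CW. \tag{3.7}$$

If $t_k\neq\theta_k$, then (2.1) fails at $t=\theta_k\leqslant\tau<\Gamma$. By Remark (i) and (3.6),
$$\sigma\tau\|q_k\|^2>\langle F(x_k-\Gamma q_k),q_k\rangle\geqslant\|q_k\|^2-\big(\|q_{k+m}-q_k\|+L\|\xi\|\big)\|q_k\|.$$
As $\sigma\tau<1$, this forces $\|q_k\|^2\leqslant CW$. So, with or without backtracking,
$$|t_k-\theta_k|\,\|q_k\|^2\leqslant CW. \tag{3.8}$$

Finally, (2.3), (3.3) and (3.4) give
$$0\leqslant\tau-\theta_k\leqslant\tau^2\chi_{k-1}\leqslant C\,\frac{\|q_{k-1}\|-\|q_k\|}{\|q_{k-1}\|}. \tag{3.9}$$

Since $W\leqslant2\|q_k\|(\|q_k\|-\|q_{k+m}\|)$, we conclude from (3.3) and (3.7)–(3.9) that
$$|\lambda_k-\tau|\,\|p_k\|\leqslant C\big(\|q_{k-1}\|-\|q_{k+m}\|\big).$$
The sum of the right side over $k\geqslant K+1$ is at most $C(m+1)\|q_K\|$. The term with $k=K$ is at most $C\|q_K\|$ by (3.3). □

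We can now compare Algorithm 1 with the proximal point method over an unlimited number of steps.

**Theorem 3.6.** *Assume (3.2). Let $K\geqslant1$, and let $\{u_k\}_{k\geqslant K}$ be given by (3.1) with $\tau=1/r$ and $u_K=x_K$. Then*
$$\sup_{k\geqslant K}\|x_k-u_k\|^2+\sum_{k\geqslant K}\|F(x_k)-F(u_{k+1})\|^2\leqslant C\|F(x_K)\|^2.$$

**Proof.** Put
$$\varepsilon_k=x_k-u_k,\qquad h_k=p_k-F(u_{k+1}),\qquad\delta_k=(\tau-\lambda_k)p_k,\qquad a_k=x_{k+1}-z_k-\delta_k.$$
Then
$$\varepsilon_{k+1}-\delta_k=\varepsilon_k-\tau h_k=(z_k-u_{k+1})+a_k.$$
Monotonicity gives $\langle h_k,z_k-u_{k+1}\rangle\geqslant0$. Hence
$$\begin{aligned}\|\varepsilon_k\|^2&\geqslant\|\varepsilon_{k+1}-\delta_k\|^2+2\tau\langle h_k,a_k\rangle+\tau^2\|h_k\|^2\\&\geqslant\|\varepsilon_{k+1}-\delta_k\|^2+\tfrac12\tau^2\|h_k\|^2-2\|a_k\|^2.\end{aligned}\tag{3.10}$$

Let $B^2=2\sum_{k\geqslant K}\|a_k\|^2$ and $D=\sum_{k\geqslant K}\|\delta_k\|$. By (2.5), (3.5) and Lemma 3.5, $B+D\leqslant C\|q_K\|$. From (3.10),
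$$\|\varepsilon_{k+1}\|\leqslant\big(\|\varepsilon_k\|^2+2\|a_k\|^2\big)^{1/2}+\|\delta_k\|.$$
Since $\varepsilon_K=0$, induction yields
$$\|\varepsilon_k\|\leqslant\Big(2\sum_{j=K}^{k-1}\|a_j\|^2\Big)^{1/2}+\sum_{j=K}^{k-1}\|\delta_j\|\leqslant B+D.$$
Thus $\|\varepsilon_{k+1}-\delta_k\|^2\geqslant\|\varepsilon_{k+1}\|^2-2(B+D)\|\delta_k\|$. Summing (3.10), we obtain
$$\tfrac12\tau^2\sum_{k\geqslant K}\|h_k\|^2\leqslant B^2+2(B+D)D\leqslant C\|q_K\|^2.$$
The assertion follows from $q_k-F(u_{k+1})=h_k+(q_k-p_k)$ and (3.5). □

**Theorem 3.7.** *If $r>\max\{L,\sigma\}$, then for every $N\geqslant1$,*
$$\|F(x_N)\|\leqslant\frac{rR}{\sqrt{\mathrm eN}}+\frac{CR}{N^{3/4}}.$$

**Proof.** Let $K=\lceil N^{3/4}\rceil$. We may assume $K\leqslant N/4$, because (3.5) covers the finitely many other $N$. By Theorem 3.6 and (3.5), some index $k$ with $N-K<k\leqslant N$ satisfies
$$\|q_k-F(u_{k+1})\|\leqslant\frac{C\|q_K\|}{\sqrt K}\leqslant\frac{CR}K.$$
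Lemma 3.2, applied from the starting point $x_K$, gives $\|F(u_{k+1})\|\leqslant rR/\sqrt{\mathrm e(N-2K)}$. Since $\|q_N\|\leqslant\|q_k\|$, the result follows. □

**Corollary 3.8.** *Fix $0<\tau<1/L$ and consider the extragradient method $x_{k+1}=x_k-\tau F(x_k-\tau F(x_k))$. Over all $n$, all $F$ satisfying (1.2) with $S\ne\emptyset$, and all $x_0\notin S$,*
$$\sup\frac{\|F(x_N)\|^2}{R^2}=\frac{1+O(N^{-1/4})}{\mathrm e\tau^2N}\qquad(N\to\infty).$$

**Proof.** Use the notation of Section 2 with $t_k=\lambda_k=\tau$. Then (2.5) holds with equality, so the proof of (3.4) applies. For $\bar x\in S$, the inequality $\langle p_k,z_k-\bar x\rangle\geqslant0$ gives
$$\|x_{k+1}-\bar x\|^2-\|x_k-\bar x\|^2\leqslant\tau^2\big(\|p_k-q_k\|^2-\|q_k\|^2\big)\leqslant-\tau^2(1-\tau^2L^2)\|q_k\|^2.$$
This replaces Lemma 3.1 and gives (3.5). Lemma 3.5 is trivial here. The proofs of Theorems 3.6 and 3.7 now give the upper bound.

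For the lower bound, identify $R^2$ with $\mathbb C$ and take $F(w)=\mathrm i\omega w$ with $\tau^2\omega^2=1/N$, so that $\omega\leqslant L$ for large $N$. Each step multiplies $|w|^2$ by $1-N^{-1}+N^{-2}\geqslant(1+1/N)^{-1}$. Hence $\|F(x_N)\|^2\geqslant R^2/(\mathrm e\tau^2N)$. □

## 4. Worst-case problems

We now prove the main result by following Algorithm 1 on four explicit problems. The hypothesis $L\geqslant2$ ensures that $\sigma<L$ and that the prescribed first trial step $\theta_0=1$ is at least $2/L$.

**Theorem 4.1.** *Let $\beta,\sigma\in(0,1)$ and $L\geqslant2$.*

(i) *If $r>L$, then $E_N(r)=\dfrac{r^2}{\mathrm eN}\big(1+O(N^{-1/4})\big)$ as $N\to\infty$.*

(ii) *At the threshold, $\displaystyle\liminf_{N\to\infty}NE_N(L)\geqslant\frac{L^2}{\mathrm e\sigma}$.*

(iii) *There is $c_\beta>0$, depending only on $\beta$, such that for $0<r\leqslant L$,*
$$c_\beta\frac{L^3(L-r+\sigma)}{\sigma^2}\leqslant\liminf_{N\to\infty}NE_N(r)\leqslant\sup_{N\geqslant1}NE_N(r)\leqslant\frac{16}{\beta^3}\frac{L^3(L-r+\sigma)}{\sigma^2}.$$

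The upper bounds are Theorems 3.7 and 3.3, so it remains to prove the lower bounds. We identify $R^2$ with $\mathbb C$, with inner product $\operatorname{Re}(u\bar v)$. In every problem the origin is a solution, and $N$ is taken large after all other parameters are fixed.

**Problem 1.** $F(w)=\mathrm i\omega w$ for $w\in\mathbb C$, where $0<\omega\leqslant L$.

This rotation is also the extremal example in [6]. Here $\chi_k=0$, and (2.1) reads $\sigma t\leqslant1$. Thus $t_0=1$, and for $k\geqslant1$ the step $t_k$ is the largest number $t=\beta^j/r$, $j\geqslant0$, with $\sigma t\leqslant1$. Formula (2.2) becomes
$$w_{k+1}=\frac{w_k}{1+\mathrm it_k\omega}. \tag{4.1}$$
With $\omega^2=1/(t^2N)$ we obtain
$$E_N(r)\geqslant\frac{\omega^2|w_N|^2}{|w_0|^2}=\frac{\omega^2}{1+\omega^2}\Big(1+\frac1N\Big)^{1-N}\geqslant\frac1{\mathrm e(t^2N+1)}. \tag{4.2}$$
For $r\geqslant L$ we have $t=1/r$, which proves (i). For every $r$, (4.2) gives
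$$\liminf_{N\to\infty}NE_N(r)\geqslant\sigma^2/\mathrm e. \tag{4.3}$$

**Problem 2.** $F(w,y)=(\mathrm i\omega w,\ L\max\{y,0\})$ for $(w,y)\in\mathbb C\times R$, where $\omega=L/\sqrt N$.

Let $r=L$. Let $\{w_k\}$ be the sequence of Problem 1 with $w_0=1$, and put $\eta_k=\omega|w_k|$. Define $y_0>0$ by $\sigma(\eta_N^2+L^2y_0^2)=\eta_N^2$. We claim that $x_k=(w_k,y_0)$ and $\theta_k\in\{1,1/L\}$ for $k\leqslant N$.

Suppose this holds at $k$. The first trial point has last coordinate $y_0(1-\theta_kL)\leqslant0$. So the left side of (2.1) is $\eta_k^2$, which is at least $\sigma\|q_k\|^2$, and the trial is accepted. The last component of $p_k$ vanishes. Hence $y_0$ is unchanged, (4.1) holds and $\chi_k=0$, which proves the claim.

The smallest squared residual is therefore $\eta_N^2/\sigma$, while $R^2\leqslant1+1/(\sigma N)$. With the estimate for $\eta_N^2$ in (4.2), this proves (ii).

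For (iii) we rescale. Write $F=L\Phi$, $\bar r=r/L\leqslant1$ and $\bar\sigma=\sigma/L$. Algorithm 1 for $F$ produces the same points as Algorithm 1 for $\Phi$ with parameters $\bar r,\bar\sigma$ and with $\theta_0=L\geqslant2$. From now on the symbols of Section 2 refer to this rescaled iteration, and $\Phi$ must be monotone and $1$-Lipschitz.

We control the line search with one extra coordinate. For $T\geqslant2$, let
$$H(y)=\max\{y,0\}+\min\{y+T-1,0\}.$$
This function is nondecreasing and $1$-Lipschitz. It satisfies $H(1)=1$ and $H(1-t)=\min\{T-t,0\}$ for $t\geqslant1$. Given $\bar\theta>0$, call $\theta$ *admissible* if $\theta=\theta_0$ or $\beta^{1/8}\leqslant\theta/\bar\theta\leqslant\beta^{-1/8}$.

**Lemma 4.2.** *For every $\bar\theta>0$ there is $T\in[2/\beta,2/\beta^2]$ with the following property. Let $\Phi(u,y)=(\Psi(u),H(y))$ with $\Psi$ monotone, let $x_k=(u,1)$, and let $1\leqslant\underline t\leqslant2$. Suppose that $\theta_k$ is admissible and $\theta_k\geqslant\underline t$. Suppose also that $\langle\Psi(u-t\Psi(u)),\Psi(u)\rangle$ has a constant value $P$ for $t\in[\underline t,T]$, where*
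$$\bar\sigma T\|q_k\|^2\leqslant P\leqslant\beta^{-1/4}-1. \tag{4.4}$$
*Then $t_k\in[\underline t,T]$, and the last component of $p_k$ is zero.*

**Proof.** Take logarithms to base $1/\beta$, modulo $1$. The images of $\theta_0$ and $\bar\theta$ leave a free arc of length at least $1/2$. Its central subarc of length $1/4$ is at distance at least $1/8$ from both images. So we can choose $T\in[2/\beta,2/\beta^2]$ such that $(T,\beta^{-1/4}T)$ contains no number $\beta^j\theta$ with $j$ an integer and $\theta$ admissible.

Any trial step $t>T$ then has $t-T\geqslant\beta^{-1/4}-1\geqslant P$. By Remark (i) applied to $\Psi$, the left side of (2.1) is at most $P+T-t\leqslant0$. So $t$ is rejected, and the next trial exceeds $\beta T\geqslant2$. The search therefore reaches $[\underline t,T]$, where $H(1-t)=0$ and (4.4) ensures acceptance. □

Below, $M$ is a sufficiently large constant depending only on $\beta$. The constants in $O(\cdot)$ also depend only on $\beta$, and not on $M$. In both remaining problems we write $\eta_k=\omega|w_k|$ and start with
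$$\eta_0^2=8\bar\sigma T,\qquad y_0=1.$$

**Problem 3.** $\Phi(w,y)=(\mathrm i\omega w,\ H(y))$, with $\bar\theta=1/\bar r$, $T$ from Lemma 4.2, and $\omega^2=1/(2T^2N)$.

Assume $\bar\sigma\leqslant M^{-2}$. Suppose that $y_k=1$, $\theta_k\in\{\theta_0,\bar\theta\}$ and $\eta_0^2/2\leqslant\eta_k^2\leqslant\eta_0^2$. Then $\|q_k\|^2\leqslant4$, and Lemma 4.2 applies with $\underline t=1$ and $P=\eta_k^2$. It gives $y_{k+1}=1$, $\chi_k=0$ and (4.1). In particular,
$$\Big(1-\frac1{2N}\Big)\eta_k^2\leqslant\eta_{k+1}^2\leqslant\eta_k^2.$$
Since $(1-1/(2N))^N\geqslant1/2$, these conditions persist for $k\leqslant N$. Thus $\|F(x_k)\|\geqslant L$ for $k\leqslant N$, while $R^2\leqslant16\bar\sigma T^3N+1$. Hence
$$\liminf_{N\to\infty}NE_N(r)\geqslant\frac{\beta^6}{128}\frac{L^3}\sigma\qquad\text{if }\bar\sigma\leqslant M^{-2}. \tag{4.5}$$

To gain another factor $1/\bar\sigma$, we add two variables in which $p_k$ is large but almost orthogonal to $q_k$. The separating hyperplane then passes very close to $x_k$. Assume
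$$\bar\sigma\leqslant\frac{1-\bar r}{M^2},\qquad\text{and put}\quad\ell=\frac M{1-\bar r},\quad\mu=1-\frac1\ell,\quad\kappa=\frac1{8\ell^{3/2}}. \tag{4.6}$$
Then $\ell\geqslant M$ and $\bar\sigma\ell\leqslant1/M$. For $v\in\mathbb C$, define $G(v)=\phi(|v|)v$, where
$$\phi(\rho)=\frac{A(\rho)}\rho+\mathrm i\psi(\rho),\qquad A(\rho)=\mu\max\{\rho-\ell,0\},\qquad\psi(\rho)=\kappa\min\{1,2|\rho-\ell-1|\}.$$
In particular, $G(v)=\mathrm i\kappa v$ for $|v|\leqslant\ell$.

**Lemma 4.3.** *If $\ell\geqslant9$, then $G$ is monotone and $1$-Lipschitz.*

**Proof.** The map $G$ is locally Lipschitz, and it is continuously differentiable off four circles. So it suffices to examine its Jacobian. In the radial and tangential directions, this is
$$\psi\begin{pmatrix}0&-1\\1&0\end{pmatrix}+Q,\qquad Q=\begin{pmatrix}A'&0\\\rho\psi'&A/\rho\end{pmatrix}.$$
Where $\psi'=0$, the matrix $Q$ is diagonal with entries in $[0,\mu]$. Elsewhere $|\rho-\ell-1|<1/2$, so that
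$$A'=\mu\geqslant\frac12,\qquad\frac\mu{4\ell}\leqslant\frac A\rho\leqslant\frac3{2\ell},\qquad(\rho\psi')^2\leqslant(4\kappa\ell)^2=\frac1{4\ell}.$$
There $(\rho\psi')^2\leqslant4A'A/\rho$, and the Frobenius norm gives $\|Q\|^2\leqslant\mu^2+1/(2\ell)\leqslant(\mu+1/(2\ell))^2$. In both cases the Jacobian has a positive semidefinite symmetric part and norm at most $\kappa+\mu+1/(2\ell)\leqslant1$. □

**Problem 4.** $\Phi(w,v,y)=(\mathrm i\omega w,\ G(v),\ H(y))$ on $\mathbb C\times\mathbb C\times R$, with $v_0=\ell+1$. Here $\bar\theta=1/(\bar r+1/\ell)$, $T$ comes from Lemma 4.2, and
$$\Lambda=512T\ell\eta_0^2,\qquad\omega^2=\frac1{4\Lambda TN}.$$

We take $N$ so large that $\omega T\leqslant1$. Since $\Lambda=O(1/M)$, we may assume $2\Lambda T\leqslant1$.

**Lemma 4.4.** *Under (4.6), the iterates for Problem 4 satisfy $y_k=1$ for $0\leqslant k\leqslant N$.*

**Proof.** Put $b(\rho)=2\kappa^2\rho^2(\rho-\ell-1)$, and define $\rho_*>\ell+1$ by $b(\rho_*)=\eta_0^2$. Then
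$$\rho_*-\ell-1\leqslant32\ell\eta_0^2=O(1/M),$$
so we may assume $\rho_*\leqslant\ell+3/2$. Let $\underline t=1+3/\ell$. We show by induction that, for $k\leqslant N$,
$$y_k=1,\qquad\ell+1\leqslant|v_k|\leqslant\rho_*,\qquad\Big(1-\frac k{2N}\Big)\eta_0^2\leqslant\eta_k^2\leqslant\eta_0^2, \tag{4.7}$$
and that $\theta_k$ is admissible with $\theta_k\geqslant\underline t$. This is true for $k=0$. Assume it for some $k<N$, and write $v=v_k$, $\rho=|v_k|$ and $b=b(\rho)\in[0,\eta_0^2]$.

*The line search.* For $t\in[\underline t,T]$, the point $v'=v-tG(v)$ satisfies $|v'|^2=(\rho-tA)^2+(t\rho\psi)^2$. Since $t\mu-1\geqslant1/\ell$, we have
$$\rho-tA=\ell-(t\mu-1)(\rho-\ell)\in[\ell-2T,\ \ell-1/\ell],\qquad t\rho\psi\leqslant2T\kappa\ell\leqslant1.$$
Thus $\ell/2\leqslant|v'|\leqslant\ell$, and so $G(v')=\mathrm i\kappa v'$. Since multiplication by $\mathrm i$ is skew,
$$\langle G(v'),G(v)\rangle=\langle\mathrm i\kappa v,G(v)\rangle=\kappa\psi\rho^2=b,\qquad\langle G(v'),v\rangle=tb. \tag{4.8}$$
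Also $\|q_k\|^2=\eta_k^2+A^2+(\rho\psi)^2+1\leqslant4$. So Lemma 4.2 applies with
$$P=\eta_k^2+b\in[4\bar\sigma T,\ 16\bar\sigma T].$$
It gives $t_k\in[\underline t,T]$ and $y_{k+1}=1$.

*The projection.* Write $t=t_k$, $\lambda=\lambda_k$ and $c=|G(v')|$. Then $c^2\geqslant1/(256\ell)$ and $\|p_k\|^2=c^2+\eta_k^2(1+t^2\omega^2)$. By (2.2),
$$\lambda c^2\leqslant t(\eta_0^2+b),\qquad\text{and hence}\quad\lambda\leqslant\Lambda.$$
Let $\rho_+=|v_{k+1}|$. From (4.8) we have $\rho_+^2-\rho^2=\lambda(\lambda c^2-2tb)$, so
$$-2\lambda tb\leqslant\rho_+^2-\rho^2\leqslant\lambda t(\eta_0^2-b). \tag{4.9}$$
As a function of $\rho^2$, $b$ has derivative between $0$ and $4\kappa^2\ell\leqslant1$ for $\ell+1\leqslant\rho\leqslant\rho_*$. Therefore
$$b\leqslant\rho^2-(\ell+1)^2,\qquad\eta_0^2-b\leqslant\rho_*^2-\rho^2.$$
As $2\lambda t\leqslant1$, (4.9) gives $\ell+1\leqslant\rho_+\leqslant\rho_*$.

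Next, $w_{k+1}=(1-\lambda t\omega^2-\mathrm i\lambda\omega)w_k$. Since $t\omega\leqslant1$ and $\lambda\leqslant t$,
$$\frac{\eta_{k+1}^2}{\eta_k^2}=1-2\lambda t\omega^2+\lambda^2\omega^2(1+t^2\omega^2)\in\Big[1-\frac1{2N},\ 1\Big].$$
This proves (4.7) for $k+1$.

*The spectral coefficient.* Let $\Delta=v_{k+1}-v$, so that $|\Delta|=\lambda c$. We have
$$G(v_{k+1})-G(v)=\phi(\rho)\Delta+\big(\phi(\rho_+)-\phi(\rho)\big)v_{k+1}.$$
By (4.9), $|\rho_+-\rho|\leqslant\lambda T\eta_0^2/\ell=O(\bar\sigma)|\Delta|$. Moreover $|\phi'|\leqslant2/\ell$ on $[\ell+1,\rho_*]$, and $|v_{k+1}|\leqslant2\ell$. Consequently
$$\frac{\langle G(v_{k+1})-G(v),\Delta\rangle}{|\Delta|^2}=\frac{A(\rho)}\rho+O(\bar\sigma)=\frac{1+O(1/M)}\ell.$$
The variables $w$ and $y$ contribute nothing to the numerator of $\chi_k$. For the denominator,
$$\frac{\|s_k\|^2}{|\Delta|^2}=\frac{\|p_k\|^2}{c^2}=1+O(\bar\sigma\ell)=1+O(1/M).$$
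Thus $\chi_k=(1+O(1/M))/\ell$. It follows that $\theta_{k+1}/\bar\theta=1+O(1/M)$, so $\theta_{k+1}$ is admissible. Finally, $\bar r+\chi_k\leqslant1-(M-2)/\ell\leqslant1-3/\ell$, so $\theta_{k+1}\geqslant\underline t$. □

By Lemma 4.4, $\|F(x_k)\|\geqslant L$ for $k\leqslant N$. On the other hand,
$$R^2\leqslant\frac{\eta_0^2}{\omega^2}+(\ell+1)^2+1=2^{17}T^4\bar\sigma^2\ell N+(\ell+1)^2+1.$$
Using $T\leqslant2/\beta^2$, we obtain
$$\liminf_{N\to\infty}NE_N(r)\geqslant\frac{\beta^8}{2^{21}M}\frac{L^3(L-r)}{\sigma^2}\qquad\text{if }\bar\sigma\leqslant\frac{1-\bar r}{M^2}. \tag{4.10}$$

**Proof of the lower bound in Theorem 4.1(iii).** There are three cases.

- If $\bar\sigma\leqslant(1-\bar r)/M^2$, then $L-r+\sigma\leqslant2(L-r)$, and we use (4.10).
- If $(1-\bar r)/M^2<\bar\sigma\leqslant M^{-2}$, then $L-r+\sigma\leqslant(M^2+1)\sigma$, and we use (4.5).
- If $\bar\sigma>M^{-2}$, then $L^3(L-r+\sigma)/\sigma^2\leqslant2M^8\sigma^2$, and we use (4.3).

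In each case the resulting constant depends only on $\beta$. □

We close with the consequences for the choice of $r$. If $L\geqslant2$ and $L/\sigma>1/(\mathrm ec_\beta)$, then Theorem 4.1 gives
$$\inf_{r>0}\ \limsup_{N\to\infty}NE_N(r)=\frac{L^2}{\mathrm e}.$$
This infimum is approached as $r\downarrow L$ and is not attained. With the value $\sigma=0.01$ used in [15], passing from a shift just above $L$ to $r=L$ multiplies the limiting constant by at least $100$. Since Problems 1–4 can be padded with zero components, all of this holds in each fixed dimension $n\geqslant5$.

These are worst-case statements, and the extremal problems depend on $N$. They do not conflict with the experiments in [15], since a small shift can be much faster on a particular equation. For $r\leqslant L$ we have determined the order of the worst-case constant, but not its exact value.
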